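# Learning Functions in the Limit via Second Order Queries with Successor and Less Than Takes Exactly Three Quantifier Blocks

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A machine that learns by questioning a teacher is limited by the vocabulary of its questions and by their logical form. Gasarch and Smith [9] began the recursion theoretic study of such machines. They measured logical form by the number of alternating blocks of quantifiers, and asked whether this measure yields an infinite hierarchy of learning power. In one case they showed that it does not. If questions use successor, less than, and quantifiers over sets, then two blocks are as good as any number [9, Theorem 24].

That theorem is proved under the convention that the object to be learned is a set, so that every question is decided by an automaton on infinite words. The model itself concerns arbitrary recursive functions. There the automata are unavailable: questions about one suitable function can express all of second order arithmetic.

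Later work showed that first order questions with plus and less than cannot learn all the recursive functions [8], and that for this language two blocks are stronger than one [6]. Queries have also been combined with anomalies, teams and oracles [6,11,15]. The second order language was developed further in [5,7], again by automata methods for sets. We know of no earlier bound on the number of blocks needed for second order questions about functions, and of no proof that two are too few. This paper determines the number.

Two blocks are too few, when number and set quantifiers are both counted as in the definition of [9]. We construct a class of functions that cannot be learned by second order questions with two blocks. The same class can be learned by first order questions with three blocks and one mind change. Thus Theorem 24 of [9] does not extend to functions.

Three blocks are enough, provided the number of mind changes is not bounded in advance. This remains true if finitely many recursive unary functions and predicates are added to the language. The proof considers the graph that joins each $x$ to $x+1$ and to $f(x)$. If this graph has unbounded treewidth, three blocks suffice to solve the halting problem, and so to learn $f$. If it has bounded treewidth, every question about $f$ can be settled by questions with three blocks.

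The proviso on mind changes is needed. Under any constant bound on mind changes the second order hierarchy is infinite. This gives an exact form, for this language, of the tradeoff between quantifiers and mind changes suggested in [9].

## II. Technical Summary

We use the model of [9]. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable programming system. A *query inference machine* (QIM) is an algorithm that asks questions about an unknown recursive function $f:\mathbb N\to\mathbb N$, receives correct answers, and outputs programs. It *learns* $f$ if its outputs converge to a program for $f$. A *passive* machine receives only the values of $f$. The collection of classes learned by passive machines is $EX$.

Every query language has equality, connectives, number quantifiers, numerals, and a function symbol $\mathcal F$ that denotes $f$. The language $[<]$ adds the order. The language
$$L_2=[2^{\rm nd},S,<]$$
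adds the order, the successor function $S$, membership, and quantifiers over arbitrary subsets of $\mathbb N$. A *unary extension* of $L_2$ adds finitely many symbols, possibly none, for recursive unary functions and predicates.

A prenex formula is $\Sigma_a$ if it has $a$ alternating blocks of quantifiers, the first existential. Blocks may be empty and may mix number and set variables. The class $\Pi_a$ is dual. Formulas are put in prenex form without comment. In particular, an implication from a $\Sigma_2$ formula to a $\Pi_2$ formula is $\Pi_2$.

The collection of classes learned by a QIM with queries in $L$ is $QEX[L]$. We write $Q_aEX[L]$ if the queries must be $\Sigma_a$, and $Q_aEX_c[L]$ if in addition at most $c$ mind changes are allowed on members of the class. A QIM can find any value of $f$ by quantifier-free queries.

For sets, two blocks suffice under this count. By McNaughton's theorem [12], a question about a set is a Boolean combination of statements that a deterministic automaton visits some state finitely often. Each such statement is $\Sigma_2$. For functions the situation differs.

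1. $Q_3EX_1[<]-Q_2EX[L_2]\neq\emptyset$ (Theorem 8).

One more block is all that is missing.

2. $QEX[L]=Q_3EX[L]$ for every unary extension $L$ of $L_2$ (Theorem 16).

Set quantifiers can be removed from the last block of any formula. So if only set quantifiers were counted, result 2 would say that two blocks suffice for functions. Under either count, the collapse costs unboundedly many mind changes.

3. For every $a$ there are a number $b$ and a class in $Q_bEX_0[L_2]$ that belongs to $Q_aEX_c[L_2]$ for no $c$ (Theorem 18).

## III. Definitions and technical lemmas

We first record two weaknesses of $\Sigma_2$ queries in $L_2$. We then develop a way of writing $\Sigma_3$ queries.

A quantifier-free formula mentions finitely many terms. Hence an innermost $\forall Y$ can be replaced by a finite conjunction over the ways of deciding which terms lie in $Y$. Each conjunct is made conditional on equal terms being decided alike. A $\Sigma_2$ query may therefore be written
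$$\psi=\exists\vec x\,\exists\vec X\,\forall\vec y\;\theta ,$$
with $\theta$ quantifier-free. An *instance* of $\psi$ results from dropping $\exists\vec x$ and substituting numerals for $\vec x$. Thus $\psi$ holds iff one of its instances does.

A finite function $\sigma$ *refutes* an instance if there are finitely many values of $\vec y$ such that $\sigma$ determines all terms in the resulting copies of $\theta$, and no choice of $\vec X$ satisfies all those copies.

**LEMMA 1.** Refutation is recursively enumerable. A function satisfies an instance iff none of its initial segments refutes it.

*Proof:* A proposed refutation involves finitely many memberships and can be checked. The second statement is the compactness of the space of choices of $\vec X$. ☒

A number $x$ is *inert* for $f$ if $f^{-1}(\{x\})=\{x\}$. Suppose $f$ maps no number outside $[a,b)$ into $[a,b)$. To *cut out* $[a,b)$ is to restrict $f$ to the remaining numbers and renumber them in order.

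**LEMMA 2.** For every $\Sigma_2$ query $\psi$ of $L_2$ there is a $d$ with the following property. If $f\models\psi$, then there are a partition of $\mathbb N$ into at most $d$ classes and a set of at most $d$ *protected* numbers such that $\psi$ stays true after cutting out any interval $[a,b)$ for which

i. $f$ maps no number outside $[a,b)$ into $[a,b)$,

ii. for each $i<d$, the numbers $a+i$ and $b+i$ are inert and in the same class, and

iii. no protected number lies in $[a,b+d)$.

*Proof:* Remove numerals by introducing an existential variable for the least number. Name subterms by additional universal variables. The matrix now uses only equality, order, membership, and the relations $y'=y+1$ and $y'=\mathcal F(y)$. Choose $d$ at least the number of number variables and at least $2^{|\vec X|}$.

Fix witnesses for $f\models\psi$. Protect the number witnesses, and partition $\mathbb N$ by membership in the set witnesses.

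Identify the domain of the cut structure with $\mathbb N-[a,b)$, so that $b$ succeeds $a-1$, and restrict the witnesses to it. Let $E$ be a set of at most $d$ of its elements, including the number witnesses. Choose $j\le d$ with $b+j\notin E$. Send each $b+i\in E$ with $0\le i<j$ to $a+i$, and leave the rest of $E$ in place.

This map fixes the number witnesses by (iii). It preserves and reflects order and successor, because $b+j\notin E$. It preserves and reflects membership and the graph of $f$ by (ii). Hence a counterexample to the matrix in the cut structure would give one in the original structure. ☒

For the rest of this section $L$ is a unary extension of $L_2$. The *basic functions* are the identity, $S$, $f$, and the added functions of $L$. A list of functions *links* $x$ and $y$ if $x=p(z)$ and $y=q(z)$ for some $z$ and some $p,q$ on the list.

A *script* is a finite sequence of instructions. It starts from the list of basic functions, and each instruction appends one function in one of three ways.

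- **Compose.** Append $q\circ p$, for specified entries $p,q$.
- **Link.** Append any function $h$ such that the current list links $x$ and $h(x)$ for all $x$.
- **Limit.** For a specified entry $p$, require that every sequence $x,p(x),p(p(x)),\ldots$ reach a fixed point $p^\infty(x)$. Append $p^\infty$.

An *outcome* is a list produced by carrying out the whole script. A script may have many outcomes or none, and outcomes need not be recursive.

A *local condition* is a formula $\forall x\,\theta$, possibly with free variables, in which $\theta$ is a Boolean combination of

a. atomic formulas whose terms may use the functions on the list, and

b. statements "at least $t$ numbers $y$ with $p(y)=x$ satisfy $\eta$," where $t$ is a constant, $p$ is on the list, and $\eta$ is a quantifier-free formula of $L$.

**LEMMA 3.** Let $\pi$ be a script and $\Theta$ a conjunction of local conditions and $\Pi_2$ formulas of $L$. One can effectively find a $\Sigma_3$ query that is true of $f$ iff some outcome of $\pi$ and some values of the free variables satisfy $\Theta$.

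*Proof:* Say that a $\Sigma_2$ formula $\chi_p(Y,Z)$, with set parameters, *describes* $p$ if it holds exactly when $Z=p^{-1}(Y)$.

Suppose every function on a list is described. Then $Z=p^{-1}(\{x\})$ and $p(y)=x$ are $\Sigma_2$ statements. In a local condition, name all subterms and the required sets $p^{-1}(\{x\})$ by universal variables, and put their definitions in a premise. The premise is $\Sigma_2$ and the conclusion is a Boolean combination of existential formulas. So every local condition is $\Pi_2$.

We now describe the functions one instruction at a time, adding parameters and $\Pi_2$ requirements on them. A basic function $p$ is described by $\forall x\,[x\in Z\leftrightarrow p(x)\in Y]$.

*Compose.* Use $\exists W\,[\chi_q(Y,W)\wedge\chi_p(W,Z)]$.

*Link.* Add a parameter $U_{pq}$ for each pair of entries. Require that for every $x$ there be exactly one triple $(p,q,z)$ with $z\in U_{pq}$ and $p(z)=x$. This is a local condition. Setting $h(x)=q(z)$ gives a permitted $h$, and every permitted $h$ arises by choosing one triple for each $x$. Moreover, $Z=h^{-1}(Y)$ iff
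$$p^{-1}(Z)\cap U_{pq}=q^{-1}(Y)\cap U_{pq}\quad\text{for all }p,q.$$
Quantifying the preimages existentially makes this $\Sigma_2$.

*Limit.* Add a parameter $U$. Require $\forall x\,[x\in U\leftrightarrow p(x)=x]$ and
$$\forall Z\,\forall x\,\big[\chi_p(Z,Z)\wedge x\in Z\Rightarrow\exists y\,(y\in Z\wedge y\in U)\big].$$
The second requirement holds iff every orbit reaches a fixed point. Indeed, a set with $Z=p^{-1}(Z)$ is closed under $p$, and the numbers whose orbits reach no fixed point form such a set. The function $p^\infty$ is then described by
$$\chi_p(Z,Z)\wedge\forall x\,[x\in U\Rightarrow(x\in Z\leftrightarrow x\in Y)].$$

Parameters that meet all the requirements yield an outcome, and every outcome is so obtained. Conjoin the requirements with $\Theta$, and quantify all parameters and free variables existentially. ☒

## IV. Asking questions with two blocks

A *coding* is a map $\Gamma$ from infinite binary sequences to functions such that fixed algorithms compute $\Gamma(B)$ from $B$ and $B$ from $\Gamma(B)$. Programs for either can then be translated into programs for the other. We construct a coding under which a $\Sigma_2$ query reveals only finitely many bits of $B$, while a $\Sigma_3$ query can ask whether any 1 remains. Reducing query inference to passive inference by a coding is a method of [5,7,8,15].

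A *pattern* is a finite word in which each letter has a color (red, green or white) and a sign ($+$ or $-$). The *stretch* of a pattern is an interval of numbers with three parts:

- an *original* for each letter;
- then a *copy* for each letter of sign $+$, in the same order;
- then one *endpoint*.

Given an infinite sequence $\vec w$ of patterns, lay out their stretches consecutively, starting at 3. Define
$$f_{\vec w}(x)=\begin{cases}0&\text{if $x$ is a red original,}\\ 1&\text{if $x$ is a green original,}\\ 2&\text{if $x$ is an endpoint,}\\ \text{the original of $x$}&\text{if $x$ is a red or green copy,}\\ x&\text{otherwise.}\end{cases}$$

A *hole* is a red or green original that has no copy. A pattern is a *signal* if it has a hole and its last hole is red. Otherwise it is *quiet*. A sequence is quiet if all its patterns are. We identify a sequence $v_0,v_1,\ldots$ with the word $v_0\#v_1\#\cdots$.

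**THEOREM 4.** [4] The sets of infinite words definable in monadic second order logic are effectively the $\omega$-regular sets. Their emptiness problem is decidable.

**LEMMA 5.** For every query $\psi$ of $L_2$, the set $\{\vec w: f_{\vec w}\models\psi\}$ is effectively $\omega$-regular.

*Proof:* Apart from $0,1,2$, each number corresponds to a position of the word, and each position gives at most two numbers. Numbers are ordered by stretch, then by part of the stretch, then by position. This order and the graph of $f_{\vec w}$ are definable in the word. Successor and numerals are definable from the order. A set of numbers is represented by two sets of positions and three bits. Translate $\psi$ and apply Theorem 4. ☒

The next lemma is the main point. A $\Sigma_2$ query cannot verify that a long run of originals is free of holes.

**LEMMA 6.** Given a finite sequence $\vec u$ of patterns and a finite set $\Psi$ of $\Sigma_2$ queries of $L_2$, one can effectively find a quiet pattern $v$ and a signal $v'$ such that, for all $\psi\in\Psi$ and all $\vec w$,
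$$f_{\vec u v\vec w}\models\psi\iff f_{\vec u v'\vec w}\models\psi .$$

*Proof:* By Lemma 5 the property is decidable for given $v,v'$. So it suffices to prove existence.

For fixed $\psi$, the set $\{\vec w:f_{\vec u v\vec w}\models\psi\}$ depends only on which states an automaton can reach on $\vec u v$. It therefore takes finitely many values as $v$ varies. Choose finitely many sequences $\vec w$ that distinguish these values. Doing this for each $\psi\in\Psi$ gives a finite set of *tests* $(\psi,\vec w)$, say $N$ of them. A pattern $v$ *passes* a test if $f_{\vec u v\vec w}\models\psi$. It is enough to find a quiet pattern and a signal that pass the same tests.

Let $d\ge1$ bound the constants of Lemma 2 for $\Psi$, and let $m$ be large. The pattern $v_0$ has $N+2$ *sections*, alternately red and green. A section consists of $m$ repetitions of $d$ white letters followed by one letter of the section's color. All signs are $+$.

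We construct $v_1,\ldots,v_{N+2}$ so that $v_i$ has a hole in each of its first $i$ sections and agrees with $v_0$ on the others. Given $v_i$, fix the partition and protected numbers from Lemma 2 for each test that $v_i$ passes. The copies belonging to section $i+1$ contain $m$ *windows* of $d$ white numbers, all inert.

There are at most $Nd$ protected numbers in total. There are at most $d^{Nd}$ ways for the partitions to classify the positions of a window. So if $m$ is large enough in terms of $N$ and $d$, two windows are classified alike and have no protected number in or between them. Let them start at $a<b$.

No number is mapped to a copy other than itself. Hence Lemma 2 applies to $[a,b)$ for all the passed tests at once. Cutting out $[a,b)$ changes the corresponding signs to $-$ and creates a hole in section $i+1$. Call the result $v_{i+1}$. It passes every test that $v_i$ passes.

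The sets of tests passed by $v_1,\ldots,v_{N+2}$ form an increasing chain of subsets of an $N$ element set. Two consecutive ones are equal. The last holes of these two patterns lie in adjacent sections, so one pattern is a signal and the other is quiet. ☒

**LEMMA 7.** There is a coding $\Gamma$, with values of the form $f_{\vec w}$, such that

a. from a $\Sigma_2$ query $\psi$ of $L_2$ and finitely many bits of $B$, one can compute whether $\Gamma(B)\models\psi$, and

b. the signals in $\Gamma(B)$ correspond one to one to the numbers $s$ with $B(s)=1$, and the stretch corresponding to $s$ lies above $s$.

*Proof:* A finite sequence $\vec u$ *forces* $\psi$ if $f_{\vec u\vec w}\models\psi$ for every infinite quiet $\vec w$. It *rejects* $\psi$ if no extension of $\vec u$ by finitely many quiet patterns forces $\psi$. Both relations are decidable by Theorem 4 and Lemma 5.

Both relations persist when a quiet pattern is appended. If $v,v'$ come from Lemma 6 for $\vec u$ and a set containing $\psi$, then both also persist when $v'$ is appended, since $v'$ and $v$ are interchangeable there.

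Let $\psi_0,\psi_1,\ldots$ list the $\Sigma_2$ queries. For each binary string $\sigma$ we define a sequence $\vec u_\sigma$, together with a finite record of sentences that it forces or rejects. Both are empty for the empty string. For $|\sigma|=s$, start from $\vec u=\vec u_\sigma$ and proceed as follows.

*Begin stage $s$.*

*Substage 1. Decide $\psi_s$.* If $\vec u$ rejects $\psi_s$, record this. Otherwise append quiet patterns until some instance of $\psi_s$ is forced, and record that instance.

*Substage 2. Refute instances.* For each sentence recorded as rejected, append quiet patterns until the initial segment determined by $\vec u$ refutes its first $s$ instances.

*Substage 3. Code a bit.* Apply Lemma 6 to $\vec u$ and all recorded sentences. Put $\vec u_{\sigma0}=\vec u v$ and $\vec u_{\sigma1}=\vec u v'$. Both inherit the record.

*End stage $s$.*

The extensions in the first two substages are found by search, so we must show that they exist. In substage 1, some quiet extension forces $\psi_s$. Suppose no further quiet extension forced an instance. By Lemma 1 we could then refute the instances one after another by quiet extensions. The resulting function would falsify $\psi_s$, a contradiction. In substage 2, a rejected sentence fails for some infinite quiet continuation, and Lemma 1 applies to each of its instances.

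Let $\Gamma(B)$ be the function determined by the sequences $\vec u_\sigma$ with $\sigma$ a prefix of $B$. An instance recorded as forced is never refuted, so it holds of $\Gamma(B)$. A sentence recorded as rejected has all its instances refuted, so it fails. Thus the first $s$ bits of $B$ effectively determine the answer to $\psi_s$, which is (a).

Signals are appended only in substage 3, which gives (b). Finally, the first $s$ bits of $B$ determine which stretch codes $B(s)$, and the values on that stretch show whether it is a signal. So $B$ is computable from $\Gamma(B)$. ☒

**THEOREM 8.** $Q_3EX_1[<]-Q_2EX[L_2]\neq\emptyset$.

*Proof:* We use the nonunion example of Blum and Blum [2]. Let $\mathcal U$ consist of the binary sequences with finitely many 1's, together with the binary sequences $B$ that begin with $0^e1$ for an $e$ such that $\varphi_e=B$.

Then $\mathcal U\notin EX$. A passive machine for $\mathcal U$ learns both $\sigma0^\infty$ and $\sigma10^\infty$, so every string $\sigma$ has an extension on which its conjecture changes. By the recursion theorem, some $\varphi_e$ begins with $0^e1$ and passes to such extensions forever. This sequence is in $\mathcal U$ and is not learned.

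Let $\mathcal C=\Gamma(\mathcal U)$. Suppose a QIM learned $\mathcal C$ with $\Sigma_2$ queries of $L_2$. By Lemma 7(a), a passive machine reading $B$ could answer its queries about $\Gamma(B)$ and translate its conjectures. That machine would learn $\mathcal U$. Hence $\mathcal C\notin Q_2EX[L_2]$.

Now let $\alpha_n$ be the following query of $[<]$:
$$\exists y\,\exists z\,\forall x\,\exists x'\,\Big[n<y<z\wedge\mathcal F(y)=0\wedge\mathcal F(z)=2\wedge\mathcal F(x)\ne y\wedge\big(y<x<z\wedge\mathcal F(x)<2\Rightarrow\mathcal F(x')=x\big)\Big].$$
It says that some red hole above $n$ is the last hole of its stretch.

Our QIM alternates between decoding the bits of $B$ and asking $\alpha_0,\alpha_1,\ldots$. When it finds that $B$ begins with $0^e1$, it outputs the translation of program $e$. If some $\alpha_n$ is answered NO, then $B(s)=0$ for all $s\ge n$, by Lemma 7(b). The QIM then decodes the first $n$ bits, outputs a correct program, and stops.

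If all answers are YES, then $B$ has infinitely many 1's, and the first conjecture is correct. At most one mind change occurs. ☒

## V. Asking questions with three blocks

Throughout this section $L$ is a unary extension of $L_2$. Let $G_f$ be the graph on $\mathbb N$ that joins $x$ to $p(x)$ whenever $p$ is basic and $p(x)\neq x$. Every interval of $\mathbb N$ is connected in $G_f$.

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Each edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty connected set. The *treewidth* is the least $k$ for which bags of size at most $k+1$ suffice. *Pathwidth* is defined in the same way, with the tree required to be a path. Every finite clique lies in a bag.

**THEOREM 9.** [13] Finite graphs of sufficiently large treewidth contain the $n\times n$ grid as a minor. That is, they have disjoint connected vertex sets $V_{ij}$, for $0\le i,j<n$, with an edge between any two whose indices are adjacent in the grid.

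Seese [14] used this theorem to prove monadic theories undecidable. We need his idea with only three blocks.

**LEMMA 10.** From a Turing machine $T$ one can compute a $\Sigma_3$ query $\eta_T$ with the following properties. If $f\models\eta_T$, then $T$ halts on blank tape. The converse holds whenever the finite subgraphs of $G_f$ have unbounded treewidth.

*Proof:* Write configurations as infinite words with a permanent marker in position 0. The first configuration has a start symbol in position 1, followed by blanks. A rule $\delta$ gives the next symbol in position $i+1$ from the present symbols in positions $i,i+1,i+2$. We arrange that a configuration is unchanged by a step exactly when it is halting.

Use this script. Link to get a function $h$, and take its limit $c=h^\infty$. Append $c\circ p$ for every basic $p$. Link twice, to get $r$ and $t$. Take the limit of $t$.

The query asserts that there are an outcome, a number $o$, a set $E$, and an assignment $\kappa$ of symbols to numbers such that, for all $x$:

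1. $r(t(x))=t(r(x))$;
2. $\kappa(t(r(x)))=\delta(\kappa(x),\kappa(r(x)),\kappa(r(r(x))))$;
3. if $\kappa(x)$ is the marker, then so is $\kappa(t(x))$;
4. $\kappa(o)$ is the marker, $\kappa(r(o))$ is the start symbol, and $r(r(o))\in E$;
5. if $x\in E$, then $\kappa(x)$ is blank and $r(x)\in E$.

The assignment $\kappa$ is given by finitely many sets, so Lemma 3 applies.

If the query holds, then by induction $\kappa(r^i(t^j(o)))$ is symbol $i$ of configuration $j$. The last instruction ensures that $t^j(o)$ is eventually constant. So the configurations are eventually constant, and $T$ halts.

Conversely, suppose that $T$ halts and the treewidth is unbounded. Take a grid minor with $n$ so large that $T$ has halted by time $n-1$ and never uses position $n-1$. Choose $v_{ij}\in V_{ij}$. Let $h$ move toward $v_{ij}$ along a spanning tree of $V_{ij}$, fixing these roots and all numbers outside the $V_{ij}$.

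An edge $\{z,p(z)\}$ between two of the sets shows that $c$ and $c\circ p$ link their roots. We may therefore let $r$ and $t$ increase the first and second index of $v_{ij}$, stopping at $n-1$, and fix all other numbers. Put $o=v_{00}$ and $E=\{v_{i0}:i\ge2\}$. Let $\kappa(v_{ij})$ be symbol $i$ of configuration $j$, and let $\kappa$ be blank elsewhere. Conditions 1–5 hold. ☒

For bounded treewidth we use two combinatorial results of Bojańczyk and Pilipczuk. They need some terminology.

A *$c$-colored guidance system* in a graph is a family of rooted subtrees, colored with $c$ colors so that trees of the same color are vertex disjoint. It *captures* a set $X$ if there is a vertex $z$ such that every member of $X$ is the root of a tree containing $z$. A captured set has at most $c$ elements.

Let $x$ be a node of a rooted tree decomposition.

- Its *adhesion* is the intersection of its bag with its parent's bag. The root has empty adhesion.
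- Its *margin* is its bag minus its adhesion.
- Its *component* is the union of the bags at or below it, minus its adhesion.
- Its *marginal graph* is the graph induced on its margin, with an edge added between any two margin vertices that lie in the adhesion of one child.

In a *sane* decomposition, every margin is nonempty, every component induces a connected graph, and every vertex in the adhesion of a node has a neighbor in that node's component.

**THEOREM 11.** [3, Sections 4 and 5] For every $k$ there is a $c$ such that the following hold for finite connected graphs.

a. A graph of pathwidth at most $k$ has a tree decomposition whose bags are all captured by one $c$-colored guidance system.

b. A graph of treewidth at most $k$ has a sane tree decomposition whose marginal graphs have pathwidth at most $2k+1$ and whose adhesions are all captured by one $c$-colored guidance system.

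Fix $f$. Call a function *obtainable* if it occurs in an outcome of some script. Any finitely many obtainable functions occur in a single outcome, since scripts can be run in succession. Call a graph on a subset of $\mathbb N$ *obtainable* if some finite list of obtainable functions links the ends of each edge. The graph $G_f$ is obtainable. So are subgraphs and finite unions of obtainable graphs.

We use one observation repeatedly.

$(*)$ Given disjoint connected rooted subgraphs of an obtainable graph, the function that sends their vertices to their roots, and fixes everything else, is obtainable.

To see this, link each vertex to the next one on a shortest path to its root, and take the limit. Applying $(*)$ once per color shows that, for a guidance system in an obtainable graph, the graph formed by the cliques on all captured sets is obtainable.

**LEMMA 12.** Let $H$ be an obtainable graph whose connected components are finite and have treewidth at most $k$. Then these components have tree decompositions, with a common bound on bag size, such that the graph joining vertices that share a bag is obtainable.

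*Proof:* Apply Theorem 11(b) to each connected component of $H$. The guidance systems together form one system. So the graph $H'$ obtained from $H$ by making every adhesion a clique is obtainable. The marginal graphs $M_x$ are disjoint subgraphs of $H'$.

Each $M_x$ is connected. Indeed, join two margin vertices by a path within the component of $x$. Whenever the path passes through the component of a child, it enters and leaves through margin vertices in that child's adhesion. These are equal or adjacent in $M_x$. Connectedness of the component of $x$ also shows that the adhesion of every child meets the margin of $x$.

Each vertex $v$ in the adhesion of $x$ has an $H'$-neighbor in $M_x$. By sanity, $v$ has a neighbor in the margin of $x$ or in the component of a child. In the second case $v$ lies in that child's adhesion, which meets the margin.

Number the vertices of each adhesion. For each $i$, consider the function that sends all of $M_x$ to the $i$th vertex of the adhesion of $x$, where there is one, and fixes everything else. It is obtainable: use $(*)$ to move to a neighbor of that vertex, and compose with one link. Adhesions have bounded size. Hence the graph that joins each margin completely to the corresponding adhesion is obtainable.

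Apply Theorem 11(a) to each $M_x$, getting a decomposition $T_x$. The cliques on the bags of all the $T_x$ form an obtainable graph. Add the adhesion of $x$ to every bag of $T_x$. For a child $y$ of $x$, the part of its adhesion in $M_x$ is a clique. So some enlarged bag of $T_x$ contains the whole adhesion of $y$. Attach $T_y$ there.

An edge of $H$ is covered in $T_x$ for the highest node $x$ whose bag contains it. The choice of attachments keeps the bags containing a vertex connected. So we have tree decompositions with bounded bags. Any two vertices in one of these bags are joined in one of the obtainable graphs above. ☒

A *frame* for $f$ consists of functions $q_1,\ldots,q_m$ and a number $o$ such that, for all $x$ and $i$:

F1. $q_i(o)=o$, and $q_1^\infty(x)$ exists and equals $o$;

F2. $q_i(x)=q_1(x)$, or $q_i(x)=q_j(q_1(x))$ for some $j$;

F3. for each basic $p$, either $p(x)=x$, or for some $j$ we have $p(x)=q_j(x)$ or $x=q_j(p(x))$.

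Thus $q_1$ is the parent function of a tree on $\mathbb N$ with root $o$. By induction on depth, $q_i(x)$ is an ancestor of $x$. So every edge of $G_f$ joins a node to an ancestor.

**LEMMA 13.** If the finite subgraphs of $G_f$ have bounded treewidth, then $f$ has a frame whose functions are obtainable.

*Proof:* Let $k$ be the bound. Thomas's compactness theorem, proved in [16], says that a graph has treewidth at most $k$ if all its finite subgraphs do. Fix a decomposition of $G_f$ with bags of size at most $k+1$.

We first divide $G_f$ into finite pieces. For a node $t$, the numbers larger than everything in its bag form a connected set. They therefore occur in only one branch at $t$. Let $t^+$ be the neighbor of $t$ in that branch. We cannot have $t^{++}=t$, since large numbers would then occur on neither side of the edge. Hence $t_0$, $t_1=t_0^+$, $t_2=t_1^+,\ldots$ is an infinite path.

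Delete the edges of this path, and let $W_n$ be the union of the bags in the part containing $t_n$. Each $W_n$ is finite. The set $Z_n=W_n\cap W_{n+1}$ lies in the bag of $t_n$.

Let $A$ be the set of vertices that lie in infinitely many $W_n$. Each of them lies in almost all $Z_n$, so $A$ is finite. Remove $A$ from all $W_n$ and $Z_n$. Each number now lies in finitely many $Z_n$. By merging consecutive $W_n$, we may assume that all members of $Z_n$ are below all members of $Z_{n'}$ whenever $n<n'$. Then $W_n$ and $W_{n'}$ are disjoint for $|n-n'|\ge2$.

The intervals spanned by the $Z_n$ are disjoint and connected in $G_f$. Using $(*)$ with $k+1$ choices of roots, we see that the cliques on the $Z_n$ form an obtainable graph. Add these cliques to $G_f$, and let $H_n$ be the subgraph induced on $W_n$. It has treewidth at most $k$, because each added clique lies in a bag.

Apply Lemma 12 to the union of the even $H_n$, and again to the union of the odd $H_n$. Join the decompositions of the components of each $H_n$ into one tree. Join the trees for $H_n$ and $H_{n+1}$ at bags containing $Z_n$. Finally add $A$ to every bag. Constant functions are obtainable by $(*)$. We now have a tree decomposition of $G_f$, with bounded bags, for which the graph $H^*$ joining vertices that share a bag is obtainable.

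Root this decomposition. Well-order the vertices by the depth of their highest bag, breaking ties numerically. Let $N(x)$ be the set of $H^*$-neighbors of $x$ that precede $x$. These all lie in the highest bag of $x$, so $N(x)$ is a clique of bounded size.

If $N(x)\neq\emptyset$, let $q_1(x),\ldots,q_m(x)$ list it, with repetitions, taking $q_1(x)$ to be its last member. Then
$$N(x)\subseteq\{q_1(x)\}\cup N(q_1(x)).$$
If $N(x)=\emptyset$, put $q_i(x)=x$ for all $i$.

Every orbit of $q_1$ reaches a fixed point, and every edge of $H^*$ joins a vertex to an ancestor. Since $H^*$ is connected, there is exactly one fixed point $o$. Conditions F1–F3 hold, and each $q_i$ is obtained by a link. ☒

A frame reduces questions about $f$ to questions about a labeled tree, in the manner of [1]. For these we use automata on unordered trees.

**THEOREM 14.** [10,17] From a monadic second order sentence about rooted trees labeled by a finite alphabet, one can compute a finite set of states, an initial state, a priority for each state, and a transition condition for each state and label. A transition condition is a Boolean combination of statements "at least $t$ children have state $s$." A tree satisfies the sentence iff states can be assigned to its nodes so that the root has the initial state, every node meets its transition condition, and on every infinite branch the least priority occurring infinitely often is even.

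**LEMMA 15.** From a query $\psi$ of $L$ one can enumerate a set of $\Sigma_3$ queries, called *certificates* for $\psi$. A function $f$ satisfies some certificate for $\psi$ iff $f\models\psi$ and $f$ has a frame whose functions are obtainable.

*Proof:* Consider any frame with $m$ functions. Label a node $x$ of its tree by the predicates of $L$ true of $x$, and by which of the following equations hold, for all $i,j$ and all basic $p$:
$$q_i(x)=q_1(x),\qquad q_i(x)=q_j(q_1(x)),\qquad p(x)=x,\qquad p(x)=q_i(x),\qquad p(q_i(x))=x.$$

For each $y$, conditions F1 and F2 determine the sets $q_i^{-1}(\{y\})$ from the labels, by recursion down from the root. So the relations $q_i(x)=y$ are monadically definable in the labeled tree. By F3, so are the graphs of the basic functions. Order and numerals are monadically definable from $S$. Hence $\psi$ translates into a sentence about the labeled tree, and the translation depends only on $\psi$ and $m$. Take its automaton from Theorem 14.

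The tree has exactly one infinite branch. To see this, remove a node and all its ancestors. No edge of $G_f$ joins two of the remaining subtrees, and all sufficiently large numbers form a connected set. So one remaining subtree is cofinite. It follows that the tree is finitely branching and cannot have two infinite branches. König's lemma supplies one.

There is a certificate for each script and each choice of entries $q_1,\ldots,q_m$ on its list. Extend the script by taking the limit of $q_1$. The certificate asserts that there are an outcome, numbers $o,b$, an assignment of states, and a set $P$ such that:

1. F1–F3 hold;
2. $o$ has the initial state, and every node meets its transition condition;
3. $o\in P$, the set $P$ is closed under $q_1$, and each member of $P$ has exactly one child in $P$;
4. for some even priority $e$, all members of $P$ above $b$ have priority at least $e$, and infinitely many have priority $e$.

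The children of $x$ are the numbers $y\ne o$ with $q_1(y)=x$, so conditions 1–3 are local. Condition 4 is a finite disjunction of $\Pi_2$ formulas. By Lemma 3 the certificate is $\Sigma_3$.

Condition 3 makes $P$ the unique infinite branch. Conditions 2–4 can therefore be met exactly when the automaton accepts, that is, when $f\models\psi$. ☒

**THEOREM 16.** For every unary extension $L$ of $L_2$, $\;QEX[L]=Q_3EX[L]$.

*Proof:* Let $M$ be a QIM with queries in $L$. We describe a QIM $M'$ that asks only $\Sigma_3$ queries.

In its first phase, $M'$ alternates between two tasks. One is to ask the certificates for $0=0$. The other is the enumeration procedure of [9, Proposition 9]. It conjectures $e$, starting with $e=0$, and checks $x=0,1,\ldots$ in turn. Each check asks by Lemma 10 whether $\varphi_e(x)$ halts, and if so compares its value with $f(x)$. When a check fails, the procedure moves to $e+1$.

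If a certificate is answered YES, then $M'$ enters its second phase. It simulates $M$ from the beginning and copies its conjectures. To answer a query $\psi$, it asks certificates for $\psi$ and for $\neg\psi$ alternately until one is true.

Suppose $M$ learns $f$.

*Case 1.* The function $f$ has an obtainable frame. By Lemma 15 the second phase is reached, and every query of $M$ is answered correctly. So $M'$ learns $f$.

*Case 2.* There is no such frame. Then the first phase never ends. By Lemma 13 the finite subgraphs of $G_f$ have unbounded treewidth. By Lemma 10 all answers about halting are correct. So $M'$ converges to the least program for $f$. ☒

## VI. Asking questions with a bound on mind changes

The machine of Theorem 16 may change its mind many more times than the machine it replaces. We show that no other simulation avoids this.

Let $\langle i,j\rangle$ be Cantor's pairing function. For a binary sequence $B$, define $\Delta(B)$ as follows. It maps 0 to 0. The positive numbers are divided into consecutive zones, and zone $n$ begins at a number $z_n$. If $n=\langle i,j\rangle$, then $z_n$, $z_n+1$, $z_n+2$ are mapped to $0$, $z_i$, $z_j$. The rest of the zone is a *gap* of $(1+B(n))\,n!$ fixed points. Then $\Delta$ is a coding.

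A set is *analytical* if it is definable in second order arithmetic.

**LEMMA 17.**

a. From a query $\psi$ of $L_2$ one can compute an $s$ such that the truth of $\psi$ in $\Delta(B)$ depends only on the first $s$ bits of $B$.

b. For every analytical set $A$ there is a formula $\alpha(x)$ of $L_2$ such that, for all $B$ and $n$, $\;\Delta(B)\models\alpha(z_n)$ iff $n\in A$.

*Proof:* (a) Rewrite $\psi$ using only order, membership and the graph of $\mathcal F$. Let $r$ be its quantifier depth. A monadic sentence about finite linear orders defines an effectively ultimately periodic set of lengths, by Theorem 4. So we can compute an $s$ such that, for $n\ge s$, orders of lengths $n!$ and $2\cdot n!$ agree on all sentences of depth $r$.

Suppose $B$ and $B'$ share their first $s$ bits. In the $r$ round monadic Ehrenfeucht–Fraïssé game on $\Delta(B)$ and $\Delta(B')$, match corresponding numbers outside the gaps, and use a winning strategy for linear orders within each gap. All numbers in gaps are inert, so this wins.

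(b) The numbers $z_n$ are the positive numbers mapped to 0. Their order and the pairing function on their indices are first order definable. Sets of them therefore code relations of every arity. Addition and multiplication of indices are then definable by their recursion equations. Translate the definition of $A$. ☒

**THEOREM 18.** For every $a$ there are a number $b$ and a class in $Q_bEX_0[L_2]$ that belongs to $Q_aEX_c[L_2]$ for no $c$.

*Proof:* Let $D$ be the set of pairs $(\sigma,\psi)$ such that $\psi$ is a $\Sigma_a$ query true of $\Delta(\sigma0^\infty)$. These functions are uniformly recursive, and each block of quantifiers can be coded by one set quantifier. So $D$ is analytical. Hence so is the graph of
$$g(n)=1+\max\{\varphi^D_e(n): e\le n\text{ and }\varphi_e^D(n)\text{ is defined}\},$$
where the maximum of the empty set is 0. Put
$$\mathcal V=\{0^n1\tau0^\infty : n\in\mathbb N,\ \tau\in\{0,1\}^*,\ |\tau|\le g(n)\}.$$

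To learn $\Delta(\mathcal V)$, decode $n$, find $g(n)$ by Lemma 17(b), decode the next $g(n)$ bits, and output a program. Apart from quantifier-free queries, this uses one formula with varying numerals. So $\Delta(\mathcal V)\in Q_bEX_0[L_2]$ for some $b$.

Suppose $\Delta(\mathcal V)\in Q_aEX_c[L_2]$. By Lemma 17(a), the queries can be answered from $D$ and finitely many bits of $B$. Hence a passive machine $M$ with oracle $D$ learns $\mathcal V$ with at most $c$ mind changes.

Let $\tau_0(n)$ be empty. Let $\tau_{i+1}(n)$ be the first extension of $\tau_i(n)$ such that $M$ has a conjecture on $0^n1\tau_{i+1}(n)$ that is not its conjecture on $0^n1\tau_i(n)$. Each map $n\mapsto|\tau_i(n)|$ is partial recursive in $D$. Fix $n$ larger than indices for these maps for all $i\le c+2$.

If $i\le c+2$ and $\tau_i(n)$ is defined, then $|\tau_i(n)|<g(n)$. Both $0^n1\tau_i(n)0^\infty$ and $0^n1\tau_i(n)10^\infty$ then belong to $\mathcal V$. Since $M$ learns both, $\tau_{i+1}(n)$ is defined. By induction, $0^n1\tau_{c+2}(n)0^\infty$ is a member of $\mathcal V$ on which $M$ changes its mind at least $c+1$ times. This is a contradiction. ☒

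The results are collected in Figure 1.

$$Q_2EX[L_2]\ \subsetneq\ Q_3EX[L_2]\ =\ Q_4EX[L_2]\ =\ \cdots\ =\ QEX[L_2]$$

$$QEX_0[L_2]\ \not\subseteq\ \bigcup_c Q_aEX_c[L_2]\qquad\text{for every }a$$

Figure 1. Summary of $[2^{\rm nd},S,<]$ for functions

## VII. Conclusions

With successor, less than and set quantifiers, two blocks suffice for learning sets in the limit, and exactly three are needed for learning functions. The reason for the collapse also changes. For sets, complicated questions can be rephrased. For functions they cannot always be rephrased, but a function that prevents the rephrasing reveals the halting problem to the learner. Exploiting that information costs mind changes, and Theorem 18 shows that the cost cannot be bounded by a constant.

Two questions remain. Theorem 16 is proved only when the added symbols are unary and finite in number. Does the second order hierarchy collapse for every finite recursive language containing less than? Binary relations would seem to require clique-width in place of treewidth. Also, Theorem 18 shows that the hierarchy with bounded mind changes is infinite, but does not compare consecutive levels. Is it strict at every level?
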